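# How Much Can the Cost Function Matter in String Recognition with Memoryless Emissions?

Claude

*Autonomous unpublished manuscript*

**Abstract**—String recognizers usually return the most probable string (MAP rule), although they are scored by word error rate, which is minimized by the Bayes decision rule with Levenshtein cost (MWE rule). Experience suggests that the choice matters little at low error rates. This work determines how far that is true in the worst case over priors. A string of \(N\) words is drawn from a known Markov prior of order \(m\), which may contain zeros and depend on the position; \(m=N\) covers all priors. Each word independently emits one observation. The emission model is fixed, its likelihood ratios have finite moments of all orders, and no emission distribution is a mixture of the others. Let \(\kappa=\min\{m,\sqrt{N\ln N}\}\). As \(\kappa\to\infty\), an MWE error rate of at most \(\delta\) forces the MAP error rate to zero if and only if \(\kappa\delta\to0\). The MAP error rate is always \(O(\kappa\delta\ln^4(e/\delta))\), and the ratio of the two rates can be of order \(\kappa\). For unrestricted priors with MWE error rate at least \(N^{-K}\), with \(K\ge1\) fixed, the largest ratio is \(\Theta(\sqrt{N\ln N})\). If the rate \(\delta\) remains attainable after a fixed fraction of the observations is erased at random, the largest MAP error rate over all lengths and priors is \((1+o(1))\sqrt{2\delta\ln(1/\delta)/\chi}\) as \(\delta\to0\), for an explicit constant \(\chi\) of the emission model. If the mixture condition fails, this supremum equals one.

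**Index Terms**—Bayes decision rule, cost function, word error rate, MAP decoding, context dependence.

## 1 INTRODUCTION

Systems for speech recognition, character recognition, and tagging are evaluated by counting symbol errors, but most of them search for the string of maximum posterior probability (MAP). Rules that aim at minimum word error (MWE) are available [6], [13], and their gains tend to be small when the error rate is low. Schlüter, Nussbaum-Thom, and Ney [11], [12] gave analytic support for this observation. They proved that the two rules agree when the posterior is sufficiently concentrated, for example when the expected number of word errors is at most \(1/2\). For \(N\) words, this corresponds to an error rate of \(1/(2N)\). In the simulations of [12], the criteria typically cover fewer cases as strings get longer, and local context dependence behaves differently from global context dependence. An analysis that uses this structure was left open.

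In this work, we ask how low the MWE error rate must be before the MAP rule is guaranteed to be accurate as well. We use the generative model of [12], with one observation per word, and replace its bigram prior by an arbitrary prior of order \(m\). The emission model is fixed and satisfies a moment condition and a mixture condition, stated as (A1) and (A2) below. All constants depend on the emission model only. With \(\kappa=\min\{m,\sqrt{N\ln N}\}\), there are three results.

- **The critical error rate has order \(1/\kappa\).** An MWE error rate of \(o(1/\kappa)\) implies a vanishing MAP error rate. For large \(\kappa\), some position-dependent prior has MWE error rate \(O(1/\kappa)\), while the MAP rule gets a constant fraction of the words wrong.
- **The worst ratio of the two rates is \(\kappa\), up to logarithmic factors in the MWE error rate.** For unrestricted priors with MWE error rate at least \(N^{-K}\), with \(K\ge1\) fixed, its exact order is \(\sqrt{N\ln N}\).
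- **A noise margin removes the dependence on length and context.** If a low MWE error rate survives the random erasure of a fixed fraction of the observations, the worst MAP error rate obeys a square-root law, whose leading constant we determine. In particular, both rules have the same erasure threshold for a vanishing error rate.

Section 2 defines the model and discusses earlier work. Section 3 derives the upper bounds from a single inequality, which we call the masking principle. Section 4 constructs the priors that show sharpness.

## 2 BAYES DECISION RULES FOR STRINGS

Let \(\mathcal V\) be a vocabulary of \(V\ge2\) words, and let \(N\ge2\). A string \(W=(W_1,\dots,W_N)\) is drawn from a prior \(p(w)\) on \(\mathcal V^N\). The observations \(X=(X_1,\dots,X_N)\) have the conditional density

\[
p(x|w)=\prod_{n=1}^N p(x_n|w_n).
\]

They may be discrete or continuous. We write \(\mathbb E_a\) for the expectation over one observation emitted by the word \(a\).

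A prior has *order* \(m\ge1\) if \(p(w_n|w_1,\dots,w_{n-1})\) depends on the past only through the last \(m\) words. These probabilities may be zero and may depend on \(n\). Bigram priors have order one, and every prior has order \(N\).

Let \(\mathcal L\) be the Levenshtein distance and \(d\) the Hamming distance, so that \(\mathcal L\le d\le N\). Let \(\hat W\) maximize \(p(w|X)\), with any fixed rule for ties. The two error rates are

\[
R_{\rm MAP}=\frac1N\,\mathbb E\,\mathcal L(W,\hat W),\qquad
R_{\rm MWE}=\frac1N\min_{v(\cdot)}\mathbb E\,\mathcal L(W,v(X)),
\]

where \(v(\cdot)\) ranges over the decision rules with values in \(\mathcal V^N\). The MAP rule minimizes the probability of a string error, and each string error costs at least one. Hence

\[
R_{\rm MAP}\le\Pr(\hat W\ne W)\le N R_{\rm MWE}. \tag{1}
\]

This is the averaged form of the estimate behind low risk dominance in [12].

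The following condition is assumed throughout.

**(A1)** The emission distributions are pairwise distinct and have positive densities. Every ratio \(p(x|b)/p(x|a)\) has finite moments of all orders under \(p(\cdot|a)\).

By the Cauchy–Schwarz inequality, these ratios and their logarithms then have all moments under every word. Define

\[
\chi=\min_{a\in\mathcal V}\ \min_q\ \mathbb E_a\left[\Big(\sum_{b\ne a}q(b)\frac{p(x|b)}{p(x|a)}-1\Big)^2\right], \tag{2}
\]

where \(q\) ranges over the distributions on \(\mathcal V\setminus\{a\}\). The upper bounds also need a second condition.

**(A2)** \(\chi>0\). Equivalently, no emission distribution is a mixture of the others.

Both conditions hold for Gaussians with distinct means and a common covariance matrix. They also hold for finite observation alphabets if the emission vectors are positive and linearly independent.

The letters \(C\) and \(c\) denote positive constants that depend only on the emission model, including \(V\). They may change from line to line, while numbered constants stay fixed. Entropies use natural logarithms.

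Comparisons of string and symbol decisions exist for several particular models. Forney [5] showed that sequence estimation is nearly optimal for symbol errors on a fixed intersymbol interference channel at low noise. Kuljus and Lember [8] proved that the risks of the Viterbi path converge for a fixed hidden Markov model under regularity conditions. In coding theory, small block error has been deduced from small bit error for Reed–Muller codes [7], and from list decodability for linear codes of large distance [10]. Corinzia et al. [3] transferred a recovery threshold from the Bayes estimator to maximum likelihood in a sparse Gaussian tensor model.

In the other direction, the mode can be a poor output in machine translation [4]. Yoshida, Goyal, and Gimpel [15] observed that a rare component of low entropy can capture the mode even when the model is exact. Our lower bounds build on that mechanism. The additional difficulty is that the rare component must also explain typical observations from a fixed emission model. We know of no earlier sharp comparison that is uniform over priors.

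## 3 BOUNDS ON THE MAP ERROR RATE

Conditions (A1) and (A2) are assumed in this section. Put \(D=d(W,\hat W)\). Since \(R_{\rm MAP}\le\mathbb ED/N\), it suffices to bound \(\mathbb ED\).

### 3.1 The Masking Principle

Let \(S\) contain each position independently with probability \(\eta\), independently of \((W,X)\). Let \(Y^\eta\) be obtained from \(X\) by replacing the observations in \(S\) with a blank. Define

\[
H(\eta)=H(W|Y^\eta),
\]

so that \(H(0)=H(W|X)\).

We use test functions \(\varphi_a\), one for each word, with

\[
|\varphi_a|\le B,\qquad \mathbb E_a\varphi_a=0,\qquad \mathbb E_b\varphi_a\ge1\quad(b\ne a). \tag{3}
\]

To construct them, let \(\psi_a\) be the point of least norm in the convex hull of the functions \(p(\cdot|b)/p(\cdot|a)-1\), \(b\neq a\), in \(L^2(p(\cdot|a))\). Then \(\|\psi_a\|^2\ge\chi\) and \(\mathbb E_a\psi_a=0\). Minimality gives \(\mathbb E_b\psi_a\ge\|\psi_a\|^2\) for \(b\ne a\). Each \(\mathbb E_b\) is a continuous functional on this space. Truncating, centering, and rescaling \(\psi_a/\|\psi_a\|^2\) therefore yields (3). For any given \(\varepsilon>0\), we can also ensure

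\[
\mathbb E_a\varphi_a^2\le(1+\varepsilon)/\chi, \tag{4}
\]

with \(B\) depending on \(\varepsilon\). Except in Section 4.2.2, one such family is fixed. Put

\[
\Psi=\sum_{n=1}^N\big(\varphi_{W_n}(X_n)-\varphi_{\hat W_n}(X_n)\big).
\]

**Theorem 1.** *For every prior, every \(\varepsilon\in(0,1)\), and every \(\eta\in(0,1]\),*

\[
(1-\varepsilon)\,\mathbb ED\le\mathbb E\Psi+\frac{2B^2}{\varepsilon}\cdot\frac{H(\eta)}{\eta}. \tag{5}
\]

**Proof.** Let \(s=\varepsilon/(2B^2)\) and

\[
f(a,b,x)=s\big[(1-\varepsilon)\mathbf 1\{a\ne b\}-\varphi_a(x)+\varphi_b(x)\big].
\]

For \(a=b\), this function is zero. For \(a\ne b\), its mean under \(\mathbb E_b\) is at most \(-s\varepsilon\), and its range has length at most \(4Bs\). By Hoeffding's lemma, \(\ln\mathbb E_be^{f(a,b,x)}\le-s\varepsilon+2B^2s^2=0\). Consider

\[
Z=\sum_w p(w|Y^\eta)\prod_{n\in S}\frac{p(X_n|w_n)}{p(X_n|W_n)}\,e^{f(W_n,w_n,X_n)}.
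\]

Given \(W\) and \(Y^\eta\), the masked observations are independent with densities \(p(\cdot|W_n)\). Therefore \(\mathbb EZ\le1\).

The MAP string maximizes \(p(w|Y^\eta)\prod_{n\in S}p(X_n|w_n)\), because this expression is proportional to \(p(w|X)\). Keeping only the term \(w=\hat W\) gives

\[
Z\ge p(W|Y^\eta)\exp\sum_{n\in S}f(W_n,\hat W_n,X_n).
\]

Jensen's inequality gives \(\mathbb E\ln Z\le0\). Since \(S\) is independent of \((W,X,\hat W)\), we obtain

\[
\eta s\big[(1-\varepsilon)\mathbb ED-\mathbb E\Psi\big]\le H(\eta),
\]

which is (5). □

Prior-weighted likelihood ratios of this kind are familiar from the analysis of two-part codes [2]. Here, the posterior given the unmasked observations serves as the prior.

To bound \(\Psi\), we show that the observations nearly behave like a typical output of \(\hat W\). Define

\[
\Lambda(t)=\max_{a,\pm}\ln\mathbb E_ae^{\pm t\varphi_a}\le B^2t^2/2.
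\]

**Lemma 1.** *Let \(J\) be a set of positions, determined by \((W,X)\), that contains all positions where \(W\) and \(\hat W\) differ. Let \(H(J)\) be its entropy. Then*

\[
\mathbb E\Psi\le2B\sqrt{\mathbb E|J|\,\big(2H(J)+H(0)\big)}. \tag{6}
\]

*Moreover, for every \(t>0\),*

\[
\mathbb E\Psi\le\big(N\Lambda(t)+H(0)\big)/t. \tag{7}
\]

**Proof.** Let \(P_J\) be the distribution of \(J\). Each of the two sums

\[
\sum_jP_J(j)\exp\Big(t\sum_{n\in j}\varphi_{W_n}(X_n)-\Lambda(t)|j|\Big),
\]

\[
\sum_jP_J(j)\sum_wp(w|X)\exp\Big(-t\sum_{n\in j}\varphi_{w_n}(X_n)-\Lambda(t)|j|\Big)
\]

has expectation at most one. For the second sum, note that averaging over \(p(w|X)\) has the same expectation as substituting \(w=W\).

Keep only the terms with \(j=J\) and \(w=\hat W\), use \(p(\hat W|X)\ge p(W|X)\), and apply Jensen's inequality. This gives

\[
\begin{aligned}
t\,\mathbb E\sum_{n\in J}\varphi_{W_n}(X_n)&\le\Lambda(t)\,\mathbb E|J|+H(J),\\
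-t\,\mathbb E\sum_{n\in J}\varphi_{\hat W_n}(X_n)&\le\Lambda(t)\,\mathbb E|J|+H(J)+H(0).
\end{aligned}
\]

The left sides add up to \(t\,\mathbb E\Psi\). Optimizing over \(t\) proves (6). If \(J\) is the set of all positions, then \(H(J)=0\) and the first left side vanishes. The second inequality then proves (7). □

### 3.2 Entropy and Word Error Rate

For the rest of Section 3, let \(\delta\in(0,1]\) be any number with \(R_{\rm MWE}\le\delta\). Put

\[
\lambda=\ln(e/\delta),
\]

so that \(\lambda\ge1\) and \(\delta\lambda\le1\). We use Gibbs' inequality in the following form: if \(\sum_w\mu(w|y)\le Z\) for all \(y\), then \(H(W|Y)\le-\mathbb E\ln\mu(W|Y)+\ln Z\).

**Lemma 2.** *For every \(v\in\mathcal V^N\) and \(z\in(0,1]\),*

\[
\sum_{w\in\mathcal V^N}z^{\mathcal L(v,w)}\le e^{4VNz}. \tag{8}
\]

*Furthermore,*

\[
H(0)\le N\delta\big(\ln(1/\delta)+4V\big), \tag{9}
\]

*and the smallest expected Hamming error of a decision rule is at most \(CN\delta\lambda\).*

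**Proof.** An optimal edit script from \(v\) to \(w\) has at most \(2N\) steps. Each step is a copy or one of \(2V\) edit operations. Pad the script to length \(2N\) with copy steps that have no effect. The padded script determines \(w\), so the sum in (8) is at most \((1+2Vz)^{2N}\). This proves (8). Gibbs' inequality with \(\mu(w|x)=\delta^{\mathcal L(v(x),w)}\), where \(v(\cdot)\) is the MWE rule, gives (9).

Let \(W'\) be drawn from the posterior, independently of \(W\) given \(X\). The triangle inequality gives \(\mathbb E\mathcal L(W,W')\le2N\delta\). Define \(\beta>0\) by \(e^{-\beta}=\max_{a\ne b}\int\sqrt{p(x|a)p(x|b)}\,dx\). Then

\[
\begin{aligned}
\Pr(W=w,W'=w')&=\int\frac{p(w,x)\,p(w',x)}{p(x)}\,dx\le\int\sqrt{p(w,x)\,p(w',x)}\,dx\\
&\le\frac{p(w)+p(w')}2\,e^{-\beta d(w,w')}.
\end{aligned}
\]

By (8), \(\mathbb E\big[e^{\beta d(W,W')}\delta^{\mathcal L(W,W')}\big]\le e^{4VN\delta}\). Jensen's inequality yields

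\[
\beta\,\mathbb Ed(W,W')\le2N\delta\ln(1/\delta)+4VN\delta.
\]

The optimal rule for Hamming cost is at least as good as the randomized rule \(W'\). □

Next, we bound the increase in entropy caused by masking. For a fixed set \(G\) of positions, let \(W_G\) denote the words in \(G\), and put \(H_G(\eta)=H(W|Y^\eta,W_G)\). Let \(e_{G,n}(\eta)\) be the smallest error probability for guessing \(W_n\) from \(W_G\) and the entries of \(Y^\eta\) other than the \(n\)th.

**Lemma 3.** *For every \(G\) and \(\eta\in[0,1]\),*

\[
c\sum_ne_{G,n}(\eta)\le H_G'(\eta)\le C\sum_ne_{G,n}(\eta). \tag{10}
\]

*Suppose that, for each \(n\), the distribution of \(W_n\) given \((X,W_G)\) depends on \(X\) only through a fixed set of at most \(L\) positions. Then, with a constant \(C_0\ge1\) and for all \(r>1\),*

\[
H_G(\eta)\le H(0)+C\eta N(\delta\lambda)^{1-1/r}\exp(C_0r\eta^2L). \tag{11}
\]

**Proof.** Give each position its own masking probability. The entropy is affine in each of these probabilities. Summing the partial derivatives gives the standard extrinsic information identity, cf. [1]:

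\[
H_G'(\eta)=\sum_nI\big(W_n;X_n\,\big|\,W_G,(Y_j^\eta)_{j\ne n}\big).
\]

Let \(I(P)\) be the mutual information between a word with distribution \(P\) and its observation. If \(a\) maximizes \(P\), then

\[
I(P)\le\sum_bP(b)\,\mathrm{KL}\big(p(\cdot|b)\,\|\,p(\cdot|a)\big)\le C(1-\max P).
\]

Pinsker's inequality and the triangle inequality for the total variation distance give

\[
I(P)\ge\frac12\sum_{a,b}P(a)P(b)\,\mathrm{TV}\big(p(\cdot|a),p(\cdot|b)\big)^2\ge c(1-\max P).
\]

Applying both bounds to the conditional distribution of \(W_n\) proves (10).

For (11), define

\[
\gamma=\int\min_ap(x|a)\,dx>0,\qquad \nu(x)=\gamma^{-1}\min_ap(x|a).
\]

Let \(\varepsilon_n\) be the error probability of the optimal guess of \(W_n\) from \((X,W_G)\). By Lemma 2, \(\sum_n\varepsilon_n\le CN\delta\lambda\). Now fill the blanks of \(Y^\eta\), and also position \(n\), with independent samples from \(\nu\), and apply the same guessing rule. Its error probability is an upper bound on \(e_{G,n}(\eta)\).

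Restrict attention to \(W\) and the at most \(L\) observations used by the rule. The density of their new distribution with respect to the old one is at most \(\Pi/\gamma\), where

\[
\Pi=\prod_{j\ne n}(1+\eta\xi_j),\qquad \xi_j=\frac{\nu(X_j)}{p(X_j|W_j)}-1,
\]

and the product runs over the positions used. Given \(W\), the \(\xi_j\) are independent, have mean zero, and lie in an interval of length \(1/\gamma\). From \(1+y\le e^y\) and Hoeffding's lemma, \(\mathbb E\Pi^r\le\exp(r^2\eta^2L/\gamma^2)\). Hölder's inequality gives

\[
e_{G,n}(\eta)\le\gamma^{-1}\varepsilon_n^{1-1/r}\exp(r\eta^2L/\gamma^2).
\]

Sum over \(n\) using concavity, and integrate (10). Since \(H_G(0)\le H(0)\), this proves (11) with \(C_0=\gamma^{-2}\). □

Taking all positions for \(J\) in (6), and using (9), we also obtain

\[
\mathbb E\Psi\le CN\sqrt{\delta\lambda}. \tag{12}
\]

### 3.3 Global Context Dependence

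We first allow the prior to couple all positions.

**Theorem 2.** *Let \(K\ge1\) and \(N^{-K}\le\delta\le1\). Every prior with \(R_{\rm MWE}\le\delta\) satisfies*

\[
R_{\rm MAP}\le CK^{3/2}\,\delta\sqrt{N\ln N}.
\]

**Proof.** Let \(J\) be the set of all positions if \(\hat W\ne W\), and the empty set otherwise. By (1), the probability \(P\) of the first case is at most \(N\delta\). Hence \(\mathbb E|J|\le N^2\delta\). The function \(y\ln(eN/y)\) increases on \((0,N]\), so

\[
H(J)\le P\ln(e/P)\le N\delta\lambda.
\]

By (6) and (9), \(\mathbb E\Psi\le CN\delta\sqrt{N\lambda}\).

Apply (11) with

\[
G=\emptyset,\qquad L=N,\qquad r=8K,\qquad \eta^2=\frac{\ln N}{64C_0KN}.
\]

Both \((\delta\lambda)^{-1/r}\) and the exponential factor are at most \(N^{1/8}\). Therefore

\[
\frac{H(\eta)}\eta\le CN\delta\lambda\left(\sqrt{\frac{KN}{\ln N}}+N^{1/4}\right).
\]

Insert both estimates into (5) with \(\varepsilon=1/2\), and use \(\lambda\le3K\ln N\). □

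### 3.4 Local Context Dependence

For priors of order \(m\), the bounds can be made independent of the string length.

**Theorem 3.** *Let \(\kappa=\min\{m,\sqrt{N\ln N}\}\). Every prior of order \(m\) with \(R_{\rm MWE}\le\delta\) satisfies*

\[
R_{\rm MAP}\le C\sqrt{\delta(\kappa+\lambda)} \tag{13}
\]

*and*

\[
R_{\rm MAP}\le C\kappa\,\delta\lambda^4. \tag{14}
\]

**Proof.** Suppose first that \(\kappa=\sqrt{N\ln N}\). Theorem 2 with \(K=2\lambda\) gives (14). If \(\delta\ge N^{-2}\), then (13) follows from Theorem 2 with \(K=2\) and from \(R_{\rm MAP}\le\sqrt{R_{\rm MAP}}\). If \(\delta<N^{-2}\), it follows from (1). It remains to prove both bounds with \(m\) in place of \(\kappa\).

*Step 1: Cutting the string.* The posterior is proportional to a product of factors, each involving at most \(m+1\) consecutive words. For an integer \(L\ge m\) and \(0\le i<L\), let

\[
G_i=\{n:(n+i)\bmod L<m\}.
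\]

The complement of \(G_i\) consists of intervals of length at most \(L\), and no factor involves two of them. Given \(W_{G_i}\), the posterior factorizes over these intervals. Thus (11) applies.

The chain rule gives \(H(\eta)\le H_{G_i}(\eta)+\sum_{n\in G_i}H(W_n|Y^\eta)\). Each position lies in \(m\) of the \(L\) sets. Averaging over \(i\) yields

\[
H(\eta)\le CN\delta\lambda+C\eta N(\delta\lambda)^{1-1/r}e^{C_0r\eta^2L}+\frac mL\sum_nH(W_n|Y^\eta). \tag{15}
\]

*Step 2: Proof of (13).* Choose

\[
r=4,\qquad L=\Big\lceil\frac m{\delta\lambda}\Big\rceil,\qquad \eta=\frac\lambda8\sqrt{\frac\delta{C_0m}}\le1.
\]

Then \(C_0r\eta^2L\le\lambda/8\) and \((\delta\lambda)^{3/4}e^{\lambda/8}\le C\sqrt\delta\). The last term of (15) is at most \(N\delta\lambda\ln V\). Hence \(H(\eta)/\eta\le CN\sqrt{m\delta}\). Together with (5) and (12), this proves (13).

*Step 3: A differential inequality.* Apply Gibbs' inequality to \(W_n\), with weight one on the guessed word and weight \(\delta\) on each other word. This gives \(H(W_n|Y^\eta)\le\lambda e_{\emptyset,n}(\eta)+V\delta\). By (10),

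\[
\sum_nH(W_n|Y^\eta)\le C\lambda H'(\eta)+VN\delta.
\]

For any \(L\ge m\), take \(r=2\lambda\) and \(\eta\le\eta_0=(L\lambda)^{-1/2}\) in (15). Both \((\delta\lambda)^{-1/r}\) and the exponential factor are bounded by constants. Thus, with a constant \(C_1\ge1\),

\[
H(\eta)\le C_1N\delta\lambda+\tau H'(\eta),\qquad \tau=C_1m\lambda/L.
\]

It follows that \((H(\eta)-C_1N\delta\lambda)e^{-\eta/\tau}\) is nondecreasing on \([0,\eta_0]\). Comparing its values at \(\eta_0/2\) and \(\eta_0\) gives

\[
H(\eta_0/2)\le C_1N\delta\lambda+e^{-\eta_0/(2\tau)}N\ln V.
\]

Choose \(L=\lceil4C_1^2m^2\lambda^5\rceil\). Then \(\eta_0/(2\tau)\ge\lambda\) and \(1/\eta_0\le Cm\lambda^3\). For \(\eta=\eta_0/2\), we conclude that

\[
H(\eta)/\eta\le CNm\delta\lambda^4. \tag{16}
\]

*Step 4: Proof of (14).* Group the positions where \(W\) and \(\hat W\) differ into clusters, joining consecutive ones whenever their distance is at most \(m\). Let \(A\) be the number of clusters, and let \(J\) be the union of the intervals they span. Then \(|J|\le mD\).

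No factor of the posterior involves two clusters. Replacing \(W\) by \(\hat W\) on one cluster therefore multiplies the posterior by a number that does not depend on the choices made on the other clusters. Almost surely, these numbers are positive. Each is at least one, since otherwise \(\hat W\) could be improved. All \(2^A\) strings obtained by such replacements thus have posterior at least \(p(W|X)\). Consequently,

\[
\mathbb EA\le H(0)/\ln2\le CN\delta\lambda.
\]

The set \(J\) is determined by the at most \(2A\) positions at which its indicator function changes, starting from the value zero. Give each set of \(j\) positions the weight \(\delta^j\). The total weight is \((1+\delta)^N\), so Gibbs' inequality yields

\[
H(J)\le2\,\mathbb EA\,\ln(1/\delta)+N\delta\le CN\delta\lambda^2.
\]

By (6),

\[
\mathbb E\Psi\le C\sqrt{m\,\mathbb ED\cdot N\delta\lambda^2}\le\tfrac14\mathbb ED+CNm\delta\lambda^2.
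\]

Inserting this bound and (16) into (5), with \(\varepsilon=1/2\), proves (14). □

### 3.5 Discussion

The two terms of (5) correspond to two ways in which the MAP rule can fail. The first covers wrong strings whose emissions, taken together, are statistically close to those of the true string. The second covers priors that are only just decodable, so that a small loss of observations creates much uncertainty. Section 4 shows that both occur.

The assumptions above concern Levenshtein cost, while the proofs bound the larger Hamming cost. The constructions below use the two costs in the opposite roles. The bounds on the error rates therefore also hold for Hamming cost, where they compare Viterbi decoding with symbolwise posterior decoding.

## 4 WORST-CASE PRIORS

Only (A1) is assumed in this section, unless (A2) is mentioned.

### 4.1 Modeling

Each prior will be a mixture of a main component and a rare distractor. Strings from the main component contain a few words that cannot be located reliably. These words cause few errors, but they divide the posterior mass among many strings. The distractor is designed to lose less mass in this way.

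Its construction uses a race of exponential variables, which also underlies the strong functional representation lemma of Li and El Gamal [9].

**Lemma 4.** *Let \(q\) be a distribution on \(\mathcal V^\ell\). Put \(Q(x)=\sum_wq(w)p(x|w)\) and \(q(w|x)=q(w)p(x|w)/Q(x)\). There is a random distribution \(\pi\), with the same support as \(q\), such that for every fixed \(x\):*

1. *The maximizer of \(\pi(w)p(x|w)\) is almost surely unique and has distribution \(q(\cdot|x)\).*
2. *The maximum is at least \(Q(x)e^{-\Delta(x)}\), where \(\Delta(x)\ge0\) and \(\mathbb E\Delta(x)\le C\ln(2\ell)\).*

**Proof.** Take independent exponential variables \(T_w\) of mean one, and define

\[
Z=\sum_w\frac{q(w)}{T_w},\qquad \pi(w)=\frac{q(w)}{ZT_w}.
\]

The variables \(T_w/q(w|x)\) are independent and exponential, with rates that sum to one. Their minimum \(T\) has mean one and is attained at \(w\) with probability \(q(w|x)\). This proves the first claim and shows that the maximum equals \(Q(x)/(ZT)\).

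Put \(\Delta(x)=\ln(1+Z)+\ln(1+T)\). The second term has mean at most \(\ln2\). For \(s=1-1/(2\ell)\),

\[
\mathbb EZ^s\le\Gamma(1-s)\sum_wq(w)^s\le2\ell\sqrt V.
\]

Hence \(\mathbb E\ln(1+Z)\le s^{-1}\ln(1+\mathbb EZ^s)\le2\ln(1+2\ell\sqrt V)\). □

We also need a set of strings that is defined by local constraints and is only just decodable. Fix two words \(a\ne b\). Let \(U\) be uniform on \(\{a,b\}^M\), let \(X\) be its observations, and let \(q(u|x)\) be the corresponding posterior. By (A1), \(h=H(U_1|X_1)\) lies strictly between zero and \(\ln2\). The next lemma is a parity-check version of Viterbi's random convolutional coding bound [14]. We prove it in the form needed here.

**Lemma 5.** *For every sufficiently large \(\ell\) and every \(M\), there is a random set \(\mathcal C\subseteq\{a,b\}^M\), independent of \(X\) given \(U\), with these properties:*

1. *It is defined by constraints on at most \(\ell\) consecutive positions each. Given \(\mathcal C\), the string \(U\) is uniform on \(\mathcal C\).*
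2. *Its size satisfies \(\ln|\mathcal C|\ge M(\ln2-h)-C\big(\ell+M(\ln\ell)/\ell\big)\).*
3. *A string \(\tilde U\in\mathcal C\) of maximum likelihood satisfies \(\mathbb Ed(U,\tilde U)\le CM/\ell^3\).*

**Proof.** Identify \(\{a,b\}\) with the field of two elements. Put

\[
\zeta=\frac{42\ln\ell}{h\ell},\qquad \theta=\frac{h+\zeta}{\ln2},
\]

and take \(\ell\) large enough that \(\theta<1\). For each \(t\in\{1,\dots,M+\ell-1\}\) with \(\lfloor\theta t\rfloor>\lfloor\theta(t-1)\rfloor\), choose an independent, uniformly random linear form in the positions of \([t-\ell+1,t]\cap[1,M]\). Let \(\mathcal C\) consist of the strings on which all forms take the same values as on \(U\). There are at most \(\theta(M+\ell)\) forms, so the first two claims follow.

Group the differences between \(U\) and \(\tilde U\) into clusters, joining consecutive ones at distance less than \(\ell\). No form involves two clusters, so the difference pattern of each cluster is annihilated by all forms. Undoing one cluster in \(\tilde U\) thus gives another element of \(\mathcal C\). Hence the likelihood of \(\tilde U\) on each cluster is at least that of \(U\).

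Fix an interval \(I\) of length \(j\), condition on \((U,X)\), and put \(\imath_t=-\ln q(U_t|X_t)\). At most \(\exp(\sum_{t\in I}\imath_t)\) strings on \(I\) are at least as likely as \(U\). A cluster spanning exactly \(I\) meets \(j+\ell-1\) consecutive windows, which carry at least \(\theta(j+\ell)-2\) forms. Each of these forms annihilates it independently with probability \(1/2\). For \(0<\rho\le1/2\), the union bound and \(\min\{1,y\}\le y^\rho\) show that some cluster spans \(I\) with conditional probability at most

\[
4\exp\Big(\rho\sum_{t\in I}\imath_t-\rho(h+\zeta)(j+\ell)\Big). \tag{17}
\]

Since \(\sqrt y\,\ln^2y\le16/e^2\) on \((0,1]\), we have \(\mathbb E[\imath_t^2e^{\imath_t/2}]<6\). Taylor's formula then gives \(\mathbb Ee^{\rho\imath_t}\le e^{\rho h+3\rho^2}\). With \(\rho=\zeta/6\), the expectation of (17) is at most \(4\ell^{-7}e^{-j\zeta^2/12}\). Therefore

\[
\mathbb Ed(U,\tilde U)\le4M\ell^{-7}\sum_{j\ge1}je^{-j\zeta^2/12}\le CM\ell^{-7}\zeta^{-4}\le CM\ell^{-3}.\qquad\square
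\]

### 4.2 Evaluation

#### 4.2.1 The Critical Error Rate

**Theorem 4.** *If \(\kappa=\min\{m,\sqrt{N\ln N}\}\) is sufficiently large, there is a prior of order \(m\) on \(\mathcal V^N\) with*

\[
R_{\rm MWE}\le C/\kappa\qquad\text{and}\qquad R_{\rm MAP}\ge c.
\]

**Proof.** Put \(\ell=\lfloor\kappa/4\rfloor\), \(g=\lfloor N/(2\ell)\rfloor\), and \(M=g\ell\). For large \(\kappa\), we have \(M\ge N/3\) and \(\ell^2/\ln\ell\le2N\). Consequently,

\[
\ell+\sqrt M\le Cg\ln\ell. \tag{18}
\]

*Step 1: The prior.* Divide the first \(2M\) positions into alternating filler blocks and code blocks of length \(\ell\). The remaining positions always carry the word \(a\). Let \(k\ge1\) be an integer constant, to be chosen in Step 3. Define two components:

- Under \(p_0\), the concatenation of the code blocks is uniform on the set \(\mathcal C\) of Lemma 5. Independently, each filler block is uniform on the strings with \(k\) words \(b\) and \(\ell-k\) words \(a\).
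- Under \(p_1\), all filler words equal \(a\). The code blocks are independent. Their distributions are independent copies of \(\pi\) from Lemma 4, applied to the uniform distribution on \(\{a,b\}^\ell\).

The prior is \(p=(1-1/\ell)p_0+p_1/\ell\). Any \(3\ell\) consecutive positions among the first \(2M\) contain a complete filler block, which reveals the component. Within either component, the next word depends on at most \(2\ell\) predecessors. Thus \(p\) has order \(3\ell\le m\).

Until the end of the proof, probabilities include the random choice of the prior.

*Step 2: The MWE rule.* Consider the rule that outputs \(\tilde U\) on the code blocks and \(a\) elsewhere. It makes \(d(U,\tilde U)+gk\) Hamming errors under \(p_0\), and at most \(N\) under \(p_1\). Hence

\[
\mathbb ER_{\rm MWE}\le(C+k)/\ell. \tag{19}
\]

*Step 3: The MAP rule selects the distractor.* Draw \(W\) from \(p_0\), and let \(U\) be its code part. Let \(Q_*\) be the density of the observations when the code positions are independent and uniform on \(\{a,b\}\), and all other words equal \(a\). Define

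\[
F_i=\ln\max_w\frac{p_i(w)p(X|w)}{Q_*(X)},\qquad \omega(x)=\frac{p(x|b)}{p(x|a)}.
\]

By Lemma 4, \(F_1\ge-\sum_{j=1}^g\Delta_j\), and this sum has mean at most \(Cg\ln\ell\).

The quantity \(F_0\) is the sum of a code contribution and a filler contribution. The code contribution equals \(M\ln2-\ln|\mathcal C|+\ln q(\tilde U|X)\). By Lemma 5 and (18), it is at most

\[
Cg\ln\ell+\big|Mh+\ln q(U|X)\big|+\sum_{t:\tilde U_t\ne U_t}|\ln\omega(X_t)|.
\]

The second term has mean at most \(C\sqrt M\), being the absolute value of a centered sum of independent terms with finite variance. By the Cauchy–Schwarz inequality and Lemma 5, the third has mean at most \(CM\ell^{-3/2}\). Both means are at most \(Cg\ln\ell\).

Each filler block contributes at most

\[
-\ln\binom\ell k+\ln\Big(1+\sum_{t\text{ in the block}}\omega(X_t)^k\Big).
\]

By (A1) and Jensen's inequality, the last logarithm has mean at most \(2\ln\ell\) once \(\ell\) is large in terms of \(k\). Altogether,

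\[
F_1-\ln\ell-F_0\ge g\ln\binom\ell k-\Xi,\qquad \Xi\ge0,\qquad \mathbb E\Xi\le C_2\,g\ln\ell,
\]

where \(C_2\) does not depend on \(k\).

Fix \(k=\lceil4C_2\rceil+1\). For large \(\ell\), we have \(\ln\binom\ell k\ge4C_2\ln\ell\). By Markov's inequality, \(F_1-\ln\ell>F_0\) with probability at least \(3/4\). The components have disjoint supports. On this event, the MAP string is therefore the maximizer \(W^*\) of \(p_1(w)p(X|w)\).

*Step 4: The selected string is far from \(W\).* Condition on \(X\), on the filler words, and on \(p_1\), but not on \(\mathcal C\). Then \(W^*\) is fixed, while \(U\) has distribution \(q(\cdot|X)\).

By (8), at most \(\exp(Nz(\ln(1/z)+4V))\) strings lie within Levenshtein distance \(zN\) of \(W^*\). Fix a constant \(z\in(0,1)\) so small that this number is at most \(e^{Mh/4}\). Then

\[
\Pr\big(\mathcal L(W,W^*)\le zN\big)\le\Pr\big(q(U|X)>e^{-Mh/2}\big)+e^{-Mh/4}.
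\]

For large \(M\), the right side is at most \(1/4\) by the law of large numbers. Together with Step 3, this gives \(\mathbb ER_{\rm MAP}\ge(1-1/\ell)z/2\ge z/4\).

Since \(R_{\rm MAP}\le1\), the random prior has \(R_{\rm MAP}\ge z/8\) with probability at least \(z/8\). By (19), it has \(R_{\rm MWE}>16(C+k)/(z\ell)\) with probability at most \(z/16\). Some realization therefore satisfies both claims. □

**Corollary 1.** *Assume (A2). Consider a sequence of triples \((N,m,\delta)\) with \(\kappa\to\infty\) and \(0<\delta\le1\). The supremum of \(R_{\rm MAP}\) over the priors of order \(m\) with \(R_{\rm MWE}\le\delta\) tends to zero if and only if \(\kappa\delta\to0\).*

**Proof.** Sufficiency follows from (13). For necessity, fix \(\varepsilon\in(0,1)\). Apply Theorem 4 to the first \(\lceil\varepsilon N\rceil\) positions, and fill the rest with \(a\). For large \(N\), the shorter strings have parameter at least \(\kappa\sqrt{\varepsilon/2}\). A common suffix does not change the Levenshtein distance. The resulting prior thus has \(R_{\rm MWE}\le C\sqrt\varepsilon/\kappa\) and \(R_{\rm MAP}\ge c\varepsilon\). If \(\kappa\delta\) is bounded away from zero along a subsequence, a small enough fixed \(\varepsilon\) makes this prior admissible. □

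**Corollary 2.** *Assume (A2), and fix \(K\ge1\). As \(N\to\infty\), the supremum of \(R_{\rm MAP}/R_{\rm MWE}\) over all priors with \(R_{\rm MWE}\ge N^{-K}\) is \(\Theta(\sqrt{N\ln N})\).*

**Proof.** The upper bound is Theorem 2. For the lower bound, take the prior of Theorem 4 with \(m=N\). It has \(R_{\rm MWE}\ge1/N\) for large \(N\), since otherwise Theorem 2 with \(\delta=1/N\) would contradict \(R_{\rm MAP}\ge c\). □

#### 4.2.2 Effect of a Noise Margin

Let \(R_{\rm MWE}(\eta)\) and \(R_{\rm MAP}(\eta)\) be the error rates of the two rules when they observe \(Y^\eta\) instead of \(X\). Define

\[
\Phi_\eta(\delta)=\sup\{R_{\rm MAP}:R_{\rm MWE}(\eta)\le\delta\},
\]

where the supremum is taken over all lengths and all priors.

**Theorem 5.** *Fix \(\eta\in(0,1]\). If \(\chi>0\), then*

\[
\Phi_\eta(\delta)=(1+o(1))\sqrt{\frac{2\delta\ln(1/\delta)}\chi}\qquad(\delta\to0).
\]

*If \(\chi=0\), then \(\Phi_\eta(\delta)=1\) for every \(\delta>0\).*

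**Proof.** Fix \(\varepsilon\in(0,1/2)\).

*Upper bound.* Let \(\chi>0\), and put \(y=\delta(\ln(1/\delta)+4V)\). The proof of (9), applied to \(Y^\eta\), gives \(H(0)\le H(\eta)\le Ny\). Choose test functions satisfying (4). Then \(\Lambda(t)\le(1+2\varepsilon)t^2/(2\chi)\) for small \(t\). For small \(\delta\), (5) and (7) with \(t=\sqrt{2\chi y}\) yield

\[
(1-\varepsilon)R_{\rm MAP}\le(1+\varepsilon)\sqrt{\frac{2y}\chi}+\frac{2B^2y}{\varepsilon\eta}.
\]

The last term is \(o(\sqrt y)\). Letting \(\delta\to0\) and then \(\varepsilon\to0\) proves the upper bound.

*Lower bound.* Let \(a\) and \(q\) attain the minimum in (2), and let \(\psi\) be the function inside the square. Thus \(\psi\ge-1\), \(\mathbb E_a\psi=0\), and \(\mathbb E_a\psi^2=\chi\). Take \(\delta\) small, and set

\[
\alpha=\sqrt{2(1-2\varepsilon)\,\delta\ln(1/\delta)/\chi}\quad\text{if }\chi>0,\qquad \alpha=1\quad\text{if }\chi=0.
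\]

Consider a word that equals \(a\) with probability \(1-\alpha\) and is drawn from \(q\) otherwise. Its observation has density \(p(x|a)(1+\alpha\psi(x))\). Apply Lemma 4 to \(N\) independent words of this kind. Let \(\pi\) be the resulting distribution, and let \(W^*\) maximize \(\pi(w)p(X|w)\).

Fix \(b\ne a\), and put \(k=\lfloor\delta N\rfloor-1\). Let \(p_0\) be uniform on the strings with \(k\) words \(b\) and \(N-k\) words \(a\). Let \(p_1\) be \(\pi\) conditioned on the complement of the support of \(p_0\). The prior is

\[
p=(1-1/N)\,p_0+p_1/N.
\]

The constant decision \(a^N\) has error rate at most \((k+1)/N\). Hence \(R_{\rm MWE}(\eta)\le\delta\) for every \(\eta\).

Draw \(W\) from \(p_0\), and let \(N\to\infty\) with \(\delta\) fixed. The terms \(o_N(1)\) below tend to zero in probability. Lemma 4 and the law of large numbers give

\[
\frac1N\ln\frac{\pi(W^*)p(X|W^*)}{p(X|a^N)}\ge(1-\delta)\,\mathbb E_a\ln(1+\alpha\psi)+\delta\,\mathbb E_b\ln(1+\alpha\psi)-o_N(1). \tag{20}
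\]

If \(\chi=0\), the two expectations vanish. If \(\chi>0\), dominated convergence gives \(\mathbb E_a\ln(1+\alpha\psi)=-(1+o(1))\alpha^2\chi/2\) as \(\delta\to0\). Also, \(\mathbb E_b\ln(1+\alpha\psi)\ge\ln(1-\alpha)\). In both cases, the limit of the right side of (20) is at least \(-(1-2\varepsilon+o(1))\,\delta\ln(1/\delta)\).

For the main component, put \(\omega=p(\cdot|b)/p(\cdot|a)\). The inequality \(\ln t\le t\) gives

\[
\ln\omega\le\varepsilon\ln(1/\delta)+\varepsilon\delta\,\omega^{1/\varepsilon}.
\]

Apply this at the \(k\) positions where a string \(w\) has the word \(b\), and extend the sum of the last terms to all positions. By (A1), the law of large numbers, and \(\binom Nk\ge(N/k)^k\),

\[
\frac1N\ln\max_w\frac{p_0(w)p(X|w)}{p(X|a^N)}\le-(1-\varepsilon)\,\delta\ln(1/\delta)+C_\varepsilon\delta+o_N(1), \tag{21}
\]

where \(C_\varepsilon\) also depends on \(\varepsilon\). For small \(\delta\), the limit in (20) strictly exceeds the limit in (21).

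By Lemma 4, the words of \(W^*\) are independent given \(W\), when averaged over \(\pi\) and \(X\). The fraction of them that differ from \(a\) is therefore at least \(\alpha'-o_N(1)\), where

\[
\alpha'=(1-\delta)\,\alpha\,\mathbb E_a\frac{1+\psi}{1+\alpha\psi}=(1-o(1))\,\alpha\qquad(\delta\to0).
\]

In particular, \(\alpha'>\delta\) for small \(\delta\). With probability tending to one, \(W^*\) thus lies outside the support of \(p_0\) and has prior probability at least \(\pi(W^*)/N\). By (20) and (21), it is also the MAP string with probability tending to one.

One edit changes the number of words \(a\) by at most one. Hence \(\mathcal L(W,W^*)/N\ge\alpha'-\delta-o_N(1)\). Choosing for each \(N\) a realization of \(\pi\) whose MAP error rate is at least the average gives

\[
\Phi_\eta(\delta)\ge\alpha'-\delta.
\]

For \(\chi>0\), we have \(\delta=o(\alpha)\), and the claim follows by letting \(\varepsilon\to0\). For \(\chi=0\), the bound tends to one as \(\delta\to0\). Since \(\Phi_\eta\) is nondecreasing, it equals one everywhere. □

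**Corollary 3.** *Assume (A2), and let \(0\le\eta<\eta'\le1\). For every sequence of lengths and priors, \(R_{\rm MWE}(\eta')\to0\) implies \(R_{\rm MAP}(\eta)\to0\). The two rules therefore have the same erasure threshold for a vanishing word error rate.*

**Proof.** The emission model with masking probability \(\eta\) satisfies (A1), and its constant (2) equals \((1-\eta)\chi>0\). Masking it further with probability \((\eta'-\eta)/(1-\eta)\) gives total masking probability \(\eta'\). Apply Theorem 5 to this model. Equality of the thresholds follows because \(R_{\rm MWE}(\eta)\le R_{\rm MAP}(\eta)\). □

## 5 CONCLUSIONS AND OUTLOOK

For a fixed memoryless emission model satisfying (A1) and (A2), the worst-case effect of the cost function is governed by \(\kappa=\min\{m,\sqrt{N\ln N}\}\). An optimal word error rate well below \(1/\kappa\) guarantees that the MAP rule is accurate. At rates of order \(1/\kappa\), the MAP rule can fail on a constant fraction of the words, even though it uses the true distribution. This gives a quantitative form to the distinction between local and global context raised in [12]. With any fixed erasure margin, a vanishing MWE error rate implies a vanishing MAP error rate for all priors, and this property characterizes (A2).

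Several questions remain. The factor \(\ln^4(e/\delta)\) in (14) is not claimed to be optimal, and we have not tracked how the constants depend on the vocabulary. The priors of Section 4 are artificial and depend on the position, so language models estimated from text may admit better bounds. Finally, the proofs use one observation per word. It would be useful to extend the masking principle to acoustic models in which the time alignment is hidden.

## REFERENCES

[1] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic Information Transfer Functions: Model and Erasure Channel Properties," *IEEE Trans. Information Theory*, vol. 50, no. 11, 2004.

[2] A.R. Barron and T.M. Cover, "Minimum Complexity Density Estimation," *IEEE Trans. Information Theory*, vol. 37, no. 4, 1991.

[3] L. Corinzia, P. Penna, W. Szpankowski, and J.M. Buhmann, "On Maximum-Likelihood Estimation in the All-or-Nothing Regime," arXiv:2101.09994, 2021.

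[4] B. Eikema and W. Aziz, "Is MAP Decoding All You Need? The Inadequacy of the Mode in Neural Machine Translation," arXiv:2005.10283, 2020.

[5] G.D. Forney, "Maximum-Likelihood Sequence Estimation of Digital Sequences in the Presence of Intersymbol Interference," *IEEE Trans. Information Theory*, vol. 18, no. 3, 1972.

[6] V. Goel, S. Kumar, and W. Byrne, "Segmental Minimum Bayes-Risk Decoding for Automatic Speech Recognition," *IEEE Trans. Speech and Audio Processing*, vol. 12, no. 3, 2004.

[7] S. Kudekar, S. Kumar, M. Mondelli, H.D. Pfister, and R. Urbanke, "Comparing the Bit-MAP and Block-MAP Decoding Thresholds of Reed-Muller Codes on BMS Channels," *Proc. IEEE Int'l Symp. Information Theory*, 2016.

[8] K. Kuljus and J. Lember, "Asymptotic Risks of Viterbi Segmentation," arXiv:1002.3509, 2010.

[9] C.T. Li and A. El Gamal, "Strong Functional Representation Lemma and Applications to Coding Theorems," *IEEE Trans. Information Theory*, vol. 64, no. 11, 2018.

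[10] F. Pernice, O. Sprumont, and M. Wootters, "List-Decoding Capacity Implies Capacity on the q-ary Symmetric Channel," arXiv:2410.20020, 2024.

[11] R. Schlüter, M. Nussbaum-Thom, and H. Ney, "On the Relation of Bayes Risk, Word Error, and Word Posteriors in ASR," *Proc. Interspeech*, 2010.

[12] R. Schlüter, M. Nussbaum-Thom, and H. Ney, "Does the Cost Function Matter in Bayes Decision Rule?" *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 34, no. 2, 2012.

[13] A. Stolcke, Y. König, and M. Weintraub, "Explicit Word Error Minimization in N-Best List Rescoring," *Proc. Eurospeech*, 1997.

[14] A.J. Viterbi, "Error Bounds for Convolutional Codes and an Asymptotically Optimum Decoding Algorithm," *IEEE Trans. Information Theory*, vol. 13, no. 2, 1967.

[15] D. Yoshida, K. Goyal, and K. Gimpel, "MAP's Not Dead Yet: Uncovering True Language Model Modes by Conditioning Away Degeneracy," arXiv:2311.08817, 2023.
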